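# Generalized Alpha-Beta Divergences that are Euclidean on N Points, and their Distance from Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized alpha-beta (GAB) divergences are indexed by two hyperparameters and a generating function ψ. The generators that give a valid divergence are known. We ask how much geometry can be obtained beyond validity, for Lebesgue densities on ℝ and α, β > 0 with α+β ≠ 1. The square root of the divergence can be a metric only if α = β, and every such metric embeds in Hilbert space with distortion less than 3.3. Among generators for which every N densities embed isometrically in Euclidean space, the worst-case distortion of the whole space is

$$1+\frac{\kappa}{16N^2}+O\Big(\frac{\ln N}{N^3}\Big),\qquad \kappa=\max_{s>0}\frac{s^2}{e^s-1}=0.6476\ldots$$

The lower bound comes from an exact formula for the distortion of every power generator. The upper bound comes from a finite-order Bernstein–Widder theorem. If the m×m Hankel matrix of derivatives of a smooth function is positive semidefinite throughout ℝ, then the function is the Laplace transform of a positive measure up to a uniform relative error $Ce^{-cm}$. This exponential order is optimal.

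**Keywords:** Alpha-beta divergence; triangle inequality; Hilbert distortion; exponential convexity.

## 1 Introduction

A statistical divergence need only be nonnegative and vanish exactly on the diagonal. This suffices to define a minimum divergence estimator. Kernel methods, multidimensional scaling and random projections ask for more: the divergence should be, at least approximately, a squared distance in a Hilbert space. The squared Hellinger and $L^2$ distances are the familiar examples.

Roy, Basu, Ghosh and Basu [2025] brought the density power, logarithmic, bridge and S-divergences into the single family

$$d^{(\alpha,\beta),\psi}_{GAB}(f,g)=\frac{\psi(\int f^{\alpha+\beta})}{\beta(\alpha+\beta)}-\frac{\psi(\int f^\alpha g^\beta)}{\alpha\beta}+\frac{\psi(\int g^{\alpha+\beta})}{\alpha(\alpha+\beta)}.\tag{1}$$

Extending Ray et al. [2023], they showed for α+β ∉ {0,1} that (1) is a divergence exactly when $\Psi(t)=\psi(e^t)$ is strictly increasing and convex. They also point out that a divergence usually obeys no triangle inequality.

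Their result concerns two densities at a time. The triangle inequality concerns three, and for a symmetric divergence it says that every triple can be drawn in the plane. One can go on to ask that every N densities be Euclidean. How close to a Hilbert space does this bring the whole family of densities?

In general such a local hypothesis can say very little. For $\ell_1$, isometric embeddability of all N-point subsets gives no bound on the distortion of the whole space [Charikar et al., 2010]. For the GAB family with α, β > 0 and α+β ≠ 1, we show that two points give no bound, three points give a universal bound, and N points give $1+(\kappa/16+o(1))N^{-2}$. The example $\psi(x)=x^{N-3/2}$ shows that neither the rate nor the constant can be improved.

Section 2 fixes notation and reviews the closest results. Section 3 states our results, and Section 4 lists what remains open. All proofs are in the Appendix.

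## 2 Preliminaries

### 2.1 Notation

Throughout, α, β > 0 and α+β ≠ 1. A *density* is a Lebesgue probability density f on ℝ with $\int f^{\alpha+\beta}<\infty$. A generator $\psi\in C^1(0,\infty)$ is *valid* if Ψ is strictly increasing and convex. We put $\psi(0)=\psi(0+)\ge-\infty$. *Smooth* means infinitely differentiable, on (0,∞) in the case of a generator.

When α = β, the divergence (1) is symmetric and we write it as $d_\psi$. We call ψ ***N*-Euclidean** if any N densities, with the distances $\sqrt{d_\psi}$, embed isometrically in a Euclidean space. Thus 3-Euclidean means that $\sqrt{d_\psi}$ is a metric.

The **distortion** D(ψ) is the infimum of the D ≥ 1 for which some map T from the densities to a Hilbert space satisfies

$$\|Tf-Tg\|^2\le d_\psi(f,g)\le D^2\|Tf-Tg\|^2\quad\text{for all }f,g.$$

Our object of study is

$$D_N=\sup\{D(\psi):\ \psi\text{ is valid and }N\text{-Euclidean}\}.$$

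It does not depend on the value of α = β ≠ 1/2 (Appendix A.1).

Write ∂ = d/dt. Let $\mathcal E_m$ be the class of smooth F on ℝ such that $p(\partial)^2F\ge0$ for every real polynomial p of degree less than m. Equivalently, $[F^{(i+j)}(t)]_{i,j=0}^{m-1}$ is positive semidefinite for all t. Membership is *strict* if this matrix is always positive definite. A *Laplace transform* is a function $L(t)=\int e^{\lambda t}d\mu(\lambda)$, finite on ℝ, with μ ≥ 0.

### 2.2 Existing results on positivity

Functions that preserve positive semidefiniteness entrywise in every dimension are power series with nonnegative coefficients [Schoenberg, 1942]. In a fixed dimension, Horn [1969] gave necessary conditions, FitzGerald and Horn [1977] settled the powers, and Khare and Tao [2021] determined the possible signs of the Taylor coefficients. Bouthat and Guillot [2026] recently obtained a finite-order characterization in terms of Hankel positivity; see also Xie [2026].

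These results decide whether positivity holds in a given dimension. Our question is how badly it can then fail in larger dimensions.

The Bernstein–Widder theorem says that a continuous F is a Laplace transform exactly when all matrices $[F(s_i+s_j)]$ are positive semidefinite [Widder, 1941]. We need a quantitative version in finite order, and we are not aware of an earlier one that is uniform on the whole line.

## 3 Key results

### 3.1 Necessary and sufficient conditions

We first identify the generators under discussion.

**Proposition 3.1.** *Let ψ be valid.*

*(a) If α ≠ β, the square root of (1) violates the triangle inequality.*

*(b) If α = β, N ≥ 3 and ψ is smooth, then ψ is N-Euclidean if and only if*

$$\Psi''\in\mathcal E_{N-1}\quad\text{and}\quad\psi^{(k)}\ge0\ \text{ for }1\le k\le N-1.\tag{2}$$

Part (b) is a counterpart, for conditional positivity, of the fixed-dimension theory above. We claim no novelty for its method.

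For N = 2, condition (2) reduces to the monotonicity and convexity of Ψ found by Roy et al. For N = 3, it says that ψ and ln Ψ'' are convex. Their recipe for new divergences starts by choosing Ψ''. A positive log-convex function is not integrable over ℝ, so choosing a smooth probability density there never gives a metric.

From now on, α = β ≠ 1/2.

### 3.2 Special case: power generators

**Theorem 3.2.** *Let γ = ℓ+θ > 0, with ℓ an integer and 0 ≤ θ < 1. Then*

$$D(x^\gamma)^2=Q(\gamma):=\sup_{0<x<1}\frac{1-x^\gamma}{1-(1-\theta)x^\ell-\theta x^{\ell+1}}.$$

*Moreover, Q(γ) = 1/γ for γ < 1, Q(γ) ≤ 4/3 for γ ≥ 1, and*

$$Q(\gamma)=1+\frac{\kappa\,\theta(1-\theta)}{2\gamma^2}+O(\gamma^{-3})\qquad(\gamma\to\infty).\tag{3}$$

The lower bound applies to every map into a Hilbert space, with no continuity or invariance assumed.

### 3.3 Approximation by mixtures of powers

The next theorem is the main analytic step.

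**Theorem 3.3.** *There are absolute constants C, c > 0 such that the following hold for every m ≥ 2.*

*(a) For every $F\in\mathcal E_m$, some Laplace transform L satisfies $|L-F|\le Ce^{-cm}F$ on ℝ.*

*(b) For every $F\in\mathcal E_2$, some Laplace transform L satisfies $F/2\le L\le4F$ on ℝ.*

*(c) There is a positive $F\in\mathcal E_m$ such that $\sup_{\mathbb R}|L/F-1|\ge e^{-5m}/8$ for every Laplace transform L.*

Part (b) is a classical tangent-line construction, in the manner of Erdős and Kővári [1956]. Part (a) assumes nothing about the growth of F, which is what allows a bound uniform over all generators.

**Corollary 3.4.** *Let ψ be smooth, valid and N-Euclidean, and let 2 ≤ m ≤ N−2. There is a positive measure π on $\{1,\dots,N-m-1\}\cup[N-m,\infty)$ such that $\tilde\psi(x)=\int x^\gamma d\pi(\gamma)$ satisfies*

$$|d_{\tilde\psi}(f,g)-d_\psi(f,g)|\le Ce^{-cm}d_\psi(f,g)\quad\text{for all densities }f,g.$$

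### 3.4 The worst-case distortion

**Theorem 3.5.** *Let α = β > 0 and α ≠ 1/2. Then $D_2=\infty$, and $1<D_N<3.3$ for every N ≥ 3. As N → ∞,*

$$D_N=1+\frac{\kappa}{16N^2}+O\Big(\frac{\ln N}{N^3}\Big).$$

*The generator $x^{N-3/2}$ is N-Euclidean and has distortion $1+\kappa/(16N^2)+O(N^{-3})$.*

The supremum defining $D_N$ includes generators that are not smooth.

## 4 Concluding remarks

No condition on a fixed number of points of the kind studied here forces a GAB divergence to be a squared Hilbert distance. Theorem 3.5 determines the remaining gap to leading order, about $0.0405/N^2$.

We do not know the exact value of $D_N$ for any N ≥ 3, or whether a power attains it. We have also not treated α+β = 1, where two of the three integrals in (1) are constant and the validity conditions are already different.

## Appendix A: Proofs

### A.1 Reduction to a cone

**Lemma A.1.** *Let $h_1,\dots,h_n\ge0$ be bounded, with bounded support. There are densities $f_i$ for which all the integrals $\int f_i^\alpha f_j^\beta$, including those with i = j, are arbitrarily close to $\int h_i^\alpha h_j^\beta$.*

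*Proof.* Replacing each $h_i(x)$ by $b^{-1/(\alpha+\beta)}h_i(x/b)$ preserves these integrals. Since α+β ≠ 1, we can choose b so that every mass is below 1. Spread the missing masses uniformly over new, pairwise disjoint intervals of length R. The integrals change by at most $R^{1-\alpha-\beta}$, which can be made arbitrarily small. ∎

Let α = β, and let ψ be finite and continuous on [0,∞). For u, v in the nonnegative cone of $L^2(\mathbb R)$, put

$$\Delta_\psi(u,v)=\psi(\|u\|^2)+\psi(\|v\|^2)-2\psi(\langle u,v\rangle).$$

Then $2\alpha^2d_\psi(f,g)=\Delta_\psi(f^\alpha,g^\alpha)$. An N-Euclidean generator has finite ψ(0), because densities with disjoint supports must be at finite distance.

A symmetric kernel σ vanishing on the diagonal is a squared Hilbert distance if and only if $\sum c_ic_j\sigma(u_i,u_j)\le0$ whenever $\sum c_i=0$ [Schoenberg, 1938]. This is a closed condition on finite sets. By Tychonoff's theorem, a bound on the distortion is therefore determined by finite subsets and passes to pointwise limits. We use the following three facts.

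**(R1)** By Lemma A.1, both the N-Euclidean property and D(ψ) can be computed from $\Delta_\psi$ on the whole cone. In particular, ψ is N-Euclidean if and only if $\sum c_ic_j\psi(\langle u_i,u_j\rangle)\ge0$ for every N points of the cone and every c with $\sum c_i=0$.

**(R2)** If χ is continuous on [0,∞) and $\chi(e^t)$ is nondecreasing and convex, then $\Delta_\chi\ge0$. Indeed,

$$2\chi(\langle u,v\rangle)\le2\chi(\|u\|\|v\|)\le\chi(\|u\|^2)+\chi(\|v\|^2).$$

This is the sufficiency argument of Roy et al.

**(R3)** To bound $D_N$ from above, it suffices to consider smooth ψ. For a smooth probability density w of compact support, $\int\psi(e^yx)w(y)dy$ is smooth and valid, and it is N-Euclidean by (R1) and scaling. It converges pointwise to ψ as the support of w shrinks to 0.

### A.2 Two lemmas on the classes $\mathcal E_m$

The class $\mathcal E_m$ is a convex cone. It is invariant under translation and under multiplication by exponentials. It contains every smooth locally uniform limit of its members, since $p(\partial)^2F\ge0$ survives distributional limits.

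**Lemma A.2.** *Let F belong strictly to $\mathcal E_{n+1}$, with n ≥ 1. For each s there is a positive measure $\mu_s$ with n atoms whose transform $G_s$ satisfies*

$$G_s^{(k)}(s)=F^{(k)}(s)\quad(0\le k\le2n-1),\qquad G_s\le F\ \text{ on }\mathbb R.\tag{4}$$

*Proof.* The functional $\Lambda_s(p)=(p(\partial)F)(s)$ is positive on nonzero squares of degree at most 2n. Its monic orthogonal polynomial $p_n$ therefore has simple real zeros $\lambda_i$. Gaussian quadrature gives weights $w_i>0$ with $\Lambda_s(p)=\sum w_ip(\lambda_i)$ for deg p ≤ 2n−1. The nodes and weights are smooth in s. The function $G_s(t)=\sum w_ie^{\lambda_i(t-s)}$ has the required derivatives.

Let $R(t)=\frac{\partial}{\partial s}G_s(t)$. Differentiating the matching conditions in s gives $R^{(k)}(s)=0$ for k ≤ 2n−2, and

$$R^{(2n-1)}(s)=F^{(2n)}(s)-G_s^{(2n)}(s)=\Lambda_s(p_n^2)>0.$$

Now R is a nonzero combination of the 2n functions $e^{\lambda_it}$ and $te^{\lambda_it}$, so it has at most 2n−1 real zeros, counted with multiplicity. Hence R(t) has the sign of t−s. It follows that $s\mapsto G_s(t)$ is largest at s = t, where it equals F(t). ∎

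**Lemma A.3.** *Let N ≥ 3, and let a smooth valid ψ satisfy (2). Then ψ(0) is finite, and $F_k(t)=\psi^{(k)}(e^t)$ belongs to $\mathcal E_{N-k}$ for 1 ≤ k ≤ N−1.*

*Proof.* Since ψ is increasing and convex, ψ(0) is finite and

$$0\le\Psi'(t)\le\psi'(1)e^t\qquad(t\le0).\tag{5}$$

Thus $\Psi'(t)=\lim_{R\to\infty}\int_0^R\Psi''(t-y)dy$ locally uniformly. So Ψ' and $F_1=e^{-t}\Psi'$ lie in $\mathcal E_{N-1}$.

Suppose that $F\in\mathcal E_{n+1}$ is bounded near −∞. We claim that $F'\in\mathcal E_n$. By adding $\eta\sum_{j=0}^ne^{jt}$ and letting η ↓ 0, we may assume strict membership. Since $G_s\le F$, all atoms of $\mu_s$ lie in [0,∞). For deg p < n, (4) then gives

$$(p(\partial)^2F')(s)=\int\lambda\,p(\lambda)^2e^{\lambda s}d\mu_s\ge0,$$

which proves the claim.

For k ≤ N−2, the function $F_k$ is nonnegative and nondecreasing, and $F_{k+1}=e^{-t}F_k'$. Induction completes the proof. ∎

### A.3 Proof of Proposition 3.1

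**(a)** Exchanging α and β reverses the arguments of (1), so we may assume that w = α/(α+β) < 1/2. Let $h_x=\mathbf 1_{[0,1]}+x^{1/(\alpha+\beta)}\mathbf 1_{(1,1+\eta]}$. As η ↓ 0,

$$\alpha\beta\,d^{(\alpha,\beta),\psi}_{GAB}(h_x,h_y)=\eta\,\psi'(1)\{wx+(1-w)y-x^wy^{1-w}\}+o(\eta),$$

and ψ'(1) > 0 by validity. By Lemma A.1, the triangle inequality for densities would extend to $h_0,h_x,h_1$ and give

$$\sqrt{1-w}\le\sqrt{(1-w)x}+\sqrt{1-w+wx-x^w}.$$

This fails for small x, because $x^w/\sqrt x\to\infty$.

**(b) Necessity.** Let $e_1,e_2$ be nonnegative orthonormal functions. In (R1), take $u_i=e^{t/2+ih}e_1$ for 0 ≤ i < N. Let c represent an arbitrary linear combination of difference quotients of orders 1, …, N−1. Letting h ↓ 0 shows that $[\Psi^{(k+l)}(t)]_{k,l=1}^{N-1}$ is positive semidefinite.

Next, as in Horn [1969], take $u_i=\sqrt x\,e_1+ih\,e_2$ and the kth difference quotient. The limit is

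$$\partial_y^k\partial_z^k\psi(x+yz)\big|_{y=z=0}=k!\,\psi^{(k)}(x)\ge0.$$

**Sufficiency.** Add $\eta e^x$ to ψ, and let η ↓ 0 at the end. This makes the memberships in (2) and Lemma A.3 strict. We use a classical criterion [Karlin, 1968, Chapter 2]: if F belongs strictly to $\mathcal E_m$, then $\det[F(x_i+y_j)]_{i,j=1}^k>0$ for k ≤ m and strictly increasing $(x_i)$ and $(y_j)$.

Write ψ[S] for entrywise application to a matrix. For k ≥ 1 and ξ with positive entries, the criterion shows that $\psi^{(k)}[\xi\xi^\top]$ is positive semidefinite in size N−k.

For $s_1<\dots<s_N$, consider the matrix of size N−1 with entries $\int_{s_i}^{s_{i+1}}\int_{s_j}^{s_{j+1}}\Psi''(x+y)\,dy\,dx$. Its leading minors are integrals of positive determinants, so it is positive definite. It represents the form $[\Psi(s_i+s_j)]$ on consecutive differences of coordinate vectors. Hence $\psi[\xi\xi^\top]$ is positive semidefinite on $\{\sum c_i=0\}$ in size N. Repeated entries of ξ are covered by continuity.

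We finish with the argument of FitzGerald and Horn [1977]. Let S be positive semidefinite with positive entries. Let ξ be its last column divided by the square root of its last diagonal entry. Then $S-\xi\xi^\top$ is positive semidefinite, its last row and column vanish, and

$$\psi^{(k)}[S]=\psi^{(k)}[\xi\xi^\top]+\int_0^1(S-\xi\xi^\top)\circ\psi^{(k+1)}[yS+(1-y)\xi\xi^\top]\,dy.$$

By the Schur product theorem and descending induction from k = N−1, the matrix $\psi^{(k)}[S]$ is positive semidefinite in size N−k for each k ≥ 1. The step k = 0 gives the condition in (R1). Zero entries follow by continuity. ∎

### A.4 Proof of Theorem 3.2

Write $P(x)=(1-\theta)x^\ell+\theta x^{\ell+1}$. The arithmetic–geometric mean inequality gives $P(x)\ge x^\gamma$.

**Upper bound.** Let x be the cosine of the angle between u and v. The kernel $K_\gamma(u,v)=(\|u\|\|v\|)^\gamma P(x)$, taken to be 0 if u or v vanishes, is positive semidefinite by the Schur product theorem. Its squared distance is

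$$\sigma_\gamma(u,v)=(\|u\|^\gamma-\|v\|^\gamma)^2+2(\|u\|\|v\|)^\gamma(1-P(x)).$$

Replacing P(x) by $x^\gamma$ gives $\Delta_{x^\gamma}$. Therefore $\sigma_\gamma\le\Delta_{x^\gamma}\le Q(\gamma)\sigma_\gamma$. Integrating the kernels also shows that, for any everywhere finite mixture with π concentrated on a set S,

$$D\Big(\int x^\gamma d\pi(\gamma)\Big)^2\le\sup_{\gamma\in S}Q(\gamma).\tag{6}$$

**Lower bound.** We use a Poincaré inequality on a product space, a method going back to Enflo [1969]. Choose nonnegative orthonormal functions $e_{i,a}$, 1 ≤ i, a ≤ q. For $\omega\in\{1,\dots,q\}^q$, put $u_\omega=q^{-1/2}\sum_ie_{i,\omega_i}$. Then $X=\langle u_\omega,u_{\omega'}\rangle$ is the fraction of coordinates at which ω and ω' agree.

By (R1), for any $D>D(x^\gamma)$ there is a Hilbert-valued T with

$$\|T\omega-T\omega'\|^2\le1-X^\gamma\le D^2\|T\omega-T\omega'\|^2.$$

Let $T=\sum_ST_S$ be its orthogonal Hoeffding decomposition under the uniform measure [Efron and Stein, 1981]. Put $w_k=2\sum_{|S|=k}E\|T_S\|^2$ for k ≥ 1. Obtain ω' from a uniform ω by keeping each coordinate with probability x and otherwise resampling it, independently. Then

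$$E\|T\omega-T\omega'\|^2=\sum_kw_k(1-x^k).$$

Taking x = 0 gives $\sum w_k\le1$. Resampling only coordinate i, and summing over i, gives

$$\sum_kkw_k\le q\{1-(1-1/q)^\gamma\}=\gamma+o(1)\qquad(q\to\infty).$$

Fix 0 < x < 1. Let $a_0+a_1k$ be the line agreeing with $1-x^k$ at k = ℓ and k = ℓ+1. By concavity, it lies above $1-x^k$ at every integer k ≥ 0. In particular $a_0\ge0$, and clearly $a_1\ge0$. Consequently,

$$E(1-X^\gamma)\le D^2\{a_0+a_1\gamma+o(1)\}=D^2\{1-P(x)+o(1)\}.$$

As q → ∞, X → x in probability. Thus $D^2\ge Q(\gamma)$.

**Estimates of Q.** For γ < 1, the ratio is $(1-x^\gamma)/(\gamma(1-x))$, whose supremum is 1/γ.

For γ ≥ 1, use $1-x^\ell\ge(\ell/\gamma)(1-x^\gamma)$ and $1-x^{\ell+1}\ge1-x^\gamma$. These give $1/Q\ge1-\theta(1-\theta)/\gamma\ge3/4$.

Finally, let Y equal θ with probability 1−θ and θ−1 with probability θ. Substituting $x=e^{-s/\gamma}$ gives

$$1-\frac1{Q(\gamma)}=\sup_{s>0}\frac{Ee^{sY/\gamma}-1}{e^s-1}.$$

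Here EY = 0, $EY^2=\theta(1-\theta)$ and |Y| ≤ 1. By Taylor's theorem, the numerator lies between the two values $\theta(1-\theta)s^2e^{\mp s/\gamma}/(2\gamma^2)$. Since $\sup_ss^2e^{\pm s/\gamma}/(e^s-1)=\kappa+O(1/\gamma)$, (3) follows. ∎

### A.5 Proof of Theorem 3.3

For (a) and (b), it suffices to treat $F+\eta e^{t^2}$ with 0 < η ≤ 1. The resulting measures have transforms bounded, at each t, uniformly in η. They are therefore tight, with every exponential uniformly integrable, and a subsequential limit as η ↓ 0 serves for F.

Since $e^{t^2}$ is the transform of a Gaussian measure, we may now assume strict membership. Then φ = ln F has φ'' > 0, and φ' maps ℝ onto ℝ.

#### Proof of (a)

Put n = m−1. We may assume that n is large, since μ = 0 covers bounded n after enlarging C. We shall join the measures $\mu_s$ of Lemma A.2 by a partition of unity in λ.

Fix δ = 1/128 and an integer A ≥ 4, to be chosen last. Constants denoted by C are absolute and may change from line to line.

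**Step 1: a covering adapted to F.** Let φ* be the convex conjugate of φ, and put

$$\tau=(\varphi')^{-1},\qquad\Gamma(t,\lambda)=\varphi(t)+\varphi^*(\lambda)-\lambda t\ge0.$$

The set $\{t:\Gamma(t,\lambda)\le A\}$ is an interval [a(λ), b(λ)] with τ(λ) in its interior. Let r(λ) be its length and s(λ) its midpoint. Implicit differentiation and convexity give

$$0<b'=\frac{b-\tau}{\varphi'(b)-\lambda}\le\frac{(b-\tau)^2}{A}\le\frac{r^2}A.$$

Likewise $0<a'\le r^2/A$. Hence $|r'|\le r^2/A$, so 1/r is Lipschitz and ∫r diverges at both ends of the line.

For j ∈ ℤ, define $\lambda_j$ by $\int_0^{\lambda_j}r=\delta Aj$. Write $a_j,b_j,r_j,s_j$ for the values at $\lambda_j$. On $[\lambda_j,\lambda_{j+1}]$ we have $|\ln(r/r_j)|\le\delta$. Therefore

$$\lambda_{j+1}-\lambda_j\ge\frac{\delta A}{2r_j},\qquad0<s_{j+1}-s_j\le2\delta r_j,\qquad b_{j+1}-b_j\le2\delta r_j.\tag{7}$$

For fixed t, Γ(t,λ) → ∞ as |λ| → ∞. It follows that $s_j\to\pm\infty$ as j → ±∞.

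Put $I_j=[s_j-3r_j/8,\ s_j+3r_j/8]$. The convex function $\Gamma(\cdot,\lambda_j)$ takes values in [0,A] on $[a_j,b_j]$, so

$$|\varphi'(x)-\lambda_j|\le8A/r_j\qquad(x\in I_j).\tag{8}$$

*Each point lies in at most C of the intervals $I_j$.* Indeed, if $x\in I_i\cap I_j$ with i < j, then

$$r_j/8\le x-a_j\le x-a_i\le r_i,\qquad r_i/8\le b_i-x\le b_j-x\le r_j.$$

So the $r_j$ with $x\in I_j$ are all within a factor 8 of any one of them, say r. By (7) and (8), the corresponding $\lambda_j$ are separated by at least δA/(16r) and lie within 64A/r of φ'(x). This bounds their number.

**Step 2: the measure.** We use iterated box convolutions as cutoffs, as in Hörmander [1983, Chapter 1]. Let Z be a sum of A independent uniform variables on [0, δ/2]. Put

$$H_j(\lambda)=\Pr\{Z\le r_j(\lambda-\lambda_j)\}.$$

By (7), $H_j$ is 0 to the left of $\lambda_j$ and 1 to the right of $\lambda_{j+1}$. Hence

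$$\mu=\sum_j(H_{j-1}-H_j)\,\mu_{s_j}$$

is a positive measure. Let L be its transform.

Fix t, and choose i with $s_i\le t<s_{i+1}$. For λ' ≥ φ'(t) and every s, (4) gives the tail bound

$$\int_{[\lambda',\infty)}e^{\lambda t}d\mu_s\le e^{\lambda'(t-\tau(\lambda'))}G_s(\tau(\lambda'))\le F(t)e^{-\Gamma(t,\lambda')}.\tag{9}$$

The same bound holds for (−∞, λ'] when λ' ≤ φ'(t).

Put $\nu_j=\mu_{s_{j+1}}-\mu_{s_j}$. Summation by parts, whose boundary terms vanish by (9), gives

$$L(t)=G_{s_i}(t)+\sum_jE_j,\qquad E_j=\int(H_j(\lambda)-\mathbf 1_{j<i})\,e^{\lambda t}d\nu_j(\lambda).\tag{10}$$

Call j *near* if $|t-s_j|\le2r_j$, and *far* otherwise. The index i is near.

**Step 3: far indices.** If j > i is far, then $t<a_j-r_j$. Hence $\Gamma(t,\lambda_j)\ge A$, and (9) gives $|E_j|\le F(t)e^{-\Gamma(t,\lambda_j)}$. Moreover,

$$\Gamma(t,\lambda_{j+1})-\Gamma(t,\lambda_j)=\int_{\lambda_j}^{\lambda_{j+1}}(\tau(\lambda)-t)\,d\lambda\ge\delta A/2.$$

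Since Γ(t,·) increases beyond φ'(t), these bounds are dominated by a geometric series.

If j < i is far, then $t>b_{j+1}+r_j$ by (7). The same argument applies to the lower tail at $\lambda_{j+1}$. Altogether,

$$\sum_{j\text{ far}}|E_j|\le Ce^{-A}F(t).\tag{11}$$

**Step 4: one near index.** Define

$$T_j(x)=e^{\varphi(s_j)+\varphi'(s_j)(x-s_j)},\qquad W_j=[s_j-r_j/4,\ s_j+r_j/4],\qquad M_j=\max_{W_j}(F/T_j-1).$$

Divide F and every $G_s$ by $T_j$, and change the variable affinely. This preserves (4), and it lets us assume that $s_j=0$, $r_j=1$ and $T_j\equiv1$. Then F ≥ 1, $|\lambda_j|\le8A$, |t| ≤ 2 and $0<s_{j+1}\le1/64$.

For |s| ≤ 1/8, (4) yields

$$\int(\cosh(\lambda/8)-1)e^{\lambda s}d\mu_s\le\tfrac12\{F(s+\tfrac18)+F(s-\tfrac18)\}-F(s)\le M_j.$$

Since $|y|^k/k!\le2(\cosh y-1)$ for k ≥ 2, we obtain

$$\int|\lambda|^ke^{\lambda s}d\mu_s\le2M_j8^kk!\qquad(k\ge2,\ |s|\le1/8).\tag{12}$$

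This bounds $|G_s^{(k)}(s)|$ for all k ≥ 2. By (4), it also bounds $|F^{(n)}|$ on [−1/8, 1/8]. Comparing F and $G_s$ with their common Taylor polynomial of degree n−1 at s gives

$$|F(x)-G_s(x)|\le6M_j2^{-n}\qquad(|x|,|s|\le1/32).\tag{13}$$

Consider the entire function $V(z)=\int e^{\lambda z}d\nu_j$. By (13), $|V|\le12M_j2^{-n}$ on the real segment [−1/32, 1/32]. By (12), $|V''|\le CM_j$ on the strip |Re z| ≤ 1/16. Together these imply

$$|V(z)|\le CM_j(1+|z|^2)\qquad(|\operatorname{Re}z|\le1/16).\tag{14}$$

Fix Y ≥ 1. Apply the two-constants theorem in the rectangle |Re z| < 1/16, |Im z| < Y+1, slit along that segment. It gives constants $C_Y$ and $0<c_Y\le\ln2$, depending only on Y, such that

$$|V(z)|\le C_YM_je^{-c_Yn}\qquad(|\operatorname{Re}z|\le1/32,\ |\operatorname{Im}z|\le Y).\tag{15}$$

Let $U(w)=(1-e^{-\delta w/2})/(\delta w/2)$, so that $Ee^{-wZ}=U(w)^A$. Take σ = 1/32 if j ≥ i, and σ = −1/32 if j < i. Then $1/64\le|\sigma-t|\le3$, and σ > t exactly when j ≥ i. Laplace inversion gives

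$$E_j=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=\sigma}V(z)\,e^{-(z-t)\lambda_j}\,\frac{U(z-t)^A}{z-t}\,dz.$$

On this line, the exponential factor has modulus at most $e^{24A}$, and $|U(z-t)|\le C\min(1,|\operatorname{Im}z|^{-1})$. Use (15) for |Im z| ≤ Y and (14) elsewhere. Undoing the normalization and enlarging $C_Y$, we find

$$|E_j|\le C^A\big(C_Ye^{-c_Yn}+Y^{2-A}\big)M_jT_j(t).\tag{16}$$

Here C does not depend on Y. By (13), the right side with j = i also bounds $|G_{s_i}(t)-F(t)|$.

**Step 5: summing over near indices.** There can be arbitrarily many near indices, and the factor $M_j$ is what makes their sum converge. We claim that

$$\sum_{j\text{ near}}M_jT_j(t)\le C^AF(t).\tag{17}$$

Put $B(s)=\varphi(t)-\varphi(s)-\varphi'(s)(t-s)\ge0$. Then

$$T_j(t)=F(t)e^{-B(s_j)},\qquad B'(s)=(s-t)\varphi''(s),\qquad\int_{\mathbb R}|B'|e^{-B}\le2.$$

Let $v_j=r_j\int_{W_j}\varphi''$. By (8), $v_j\le16A$, and $M_j\le e^{v_j}-1\le v_je^{16A}$.

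At most C indices have $t\in I_j$. Each contributes at most $e^{16A}F(t)$ to (17).

For any other near index, $r_j/8\le|s-t|\le3r_j$ on $W_j$. Thus B varies by at most 48A on $W_j$, and

$$v_je^{-B(s_j)}\le8e^{48A}\int_{W_j}|B'|e^{-B}.$$

The intervals $W_j\subset I_j$ have bounded overlap, so summing proves (17).

**Step 6: choice of parameters.** By (10), (11), (16) and (17), there is an absolute $C_0\ge1$ such that, for every t,

$$|L(t)/F(t)-1|\le Ce^{-A}+C_0^A\big(C_Ye^{-c_Yn}+Y^{2-A}\big).$$

Take $Y=eC_0$, and then $A=\lfloor c_Yn/(1+\ln C_0)\rfloor$. Every term is now at most $Ce^{-A}$. This proves (a).

#### Proof of (b)

Starting from $t_0=0$ and proceeding in both directions, choose tangents $l_j$ to φ at increasing points $t_j$ so that consecutive tangents meet at height ln 2 below the graph. This is possible because φ' is onto. By continuity, the $t_j$ have no finite accumulation point.

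Put $L=\sum_je^{l_j}$, and let $t\in[t_j,t_{j+1}]$. One of $l_j(t)$ and $l_{j+1}(t)$ is at least φ(t) − ln 2, so L ≥ F/2. For k ≥ j+1,

$$l_k(t)-l_{k+1}(t)\ge\varphi(t_k)-l_{k+1}(t_k)\ge\ln2.$$

Hence $\sum_{k\ge j+1}e^{l_k(t)}\le2F(t)$. The terms with k ≤ j are bounded in the same way, so L ≤ 4F.

#### Proof of (c)

Let $\omega=4\sqrt m$, $\varepsilon=e^{-5m}$ and $F(t)=e^{t^2/2}(1+\varepsilon\cos\omega t)$. Let ξ be standard normal. For real p with deg p < m, put q = p(t+·). Then

$$e^{-t^2/2}\,p(\partial)^2F(t)=Eq(\xi)^2+\varepsilon\operatorname{Re}\{e^{\mathrm i\omega t}Eq(\xi+\mathrm i\omega)^2\}.$$

The Hermite expansion shows that differentiation has norm at most $\sqrt m$ on polynomials of degree less than m in Gaussian $L^2$. Therefore

$$\|q(\cdot+\mathrm i\omega)\|\le\sum_{k<m}\frac{(4m)^k}{k!}\|q\|\le(4e)^m\|q\|.$$

Since $(4e)^2<e^5$, we have $F\in\mathcal E_m$.

Suppose that $|L-F|\le\eta F$ with η ≤ 1. The entire function $h(z)=L(z)e^{-z^2/2}$ satisfies $|h(t+\mathrm iy)|\le4e^{y^2/2}$. Shifting the contour to Im z = ω gives

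$$\limsup_{R\to\infty}\Big|\frac1{2R}\int_{-R}^Rh(t)e^{\mathrm i\omega t}dt\Big|\le4e^{-\omega^2/2}=4e^{-8m}.$$

On the real line, h is within 2η of 1 + ε cos ωt, for which the corresponding mean is ε/2. Hence $\varepsilon/2\le2\eta+4e^{-8m}$, and so η ≥ ε/8. ∎

### A.6 Proof of Corollary 3.4

Put k = N−m ≥ 2 and $\varepsilon=Ce^{-cm}$. By Proposition 3.1 and Lemma A.3, $F_k$ is a nondecreasing member of $\mathcal E_m$. Theorem 3.3(a) gives a positive measure μ with

$$\Big|\int x^\lambda d\mu(\lambda)-\psi^{(k)}(x)\Big|\le\varepsilon\psi^{(k)}(x)\qquad(x>0).$$

Since $\psi^{(k)}$ is bounded near 0, μ is supported on [0,∞). By (2), the limits $\psi^{(j)}(0+)$ for 1 ≤ j < k are finite and nonnegative. Define

$$\tilde\psi(x)=\sum_{j=1}^{k-1}\frac{\psi^{(j)}(0+)}{j!}x^j+\int\frac{x^{\lambda+k}}{(\lambda+1)\cdots(\lambda+k)}\,d\mu(\lambda).$$

Consider the two functions $\varepsilon\psi\pm(\tilde\psi-\psi)$. Their kth derivatives are nonnegative, and their derivatives of orders 1, …, k−1 are nonnegative at 0. Both are therefore nondecreasing and convex. By (R2), $|\Delta_{\tilde\psi}-\Delta_\psi|\le\varepsilon\Delta_\psi$. ∎

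### A.7 Proof of Theorem 3.5

**Lower bounds.** Every positive power is 2-Euclidean, and $D(x^\gamma)=\gamma^{-1/2}$ for γ < 1. Hence $D_2=\infty$.

For N ≥ 3, the power with γ = N−3/2 satisfies (2), so it is N-Euclidean. It has θ = 1/2 and Q(γ) > 1. By (3), its distortion is $1+\kappa/(16N^2)+O(N^{-3})$.

**The uniform upper bound.** Since $D_N\le D_3$, let ψ be valid and 3-Euclidean, and smooth by (R3). Theorem 3.3(b) gives a Laplace transform L of a measure μ with $\Psi''/2\le L\le4\Psi''$. By (5), $\int_{t-1}^tL=O(e^t)$ as t → −∞. This forces μ to be supported on [1,∞).

Put $\tilde\psi(x)=\int\lambda^{-2}x^\lambda d\mu$ and $\tilde\Psi(t)=\tilde\psi(e^t)$. Then $\tilde\Psi''=L$, and both $\tilde\Psi'$ and Ψ' vanish at −∞. So $\tilde\Psi-\Psi/2$ and $4\Psi-\tilde\Psi$ are nondecreasing and convex. By (R2),

$$\Delta_\psi/2\le\Delta_{\tilde\psi}\le4\Delta_\psi.$$

By (6) and Theorem 3.2, $D(\psi)^2\le8\cdot\frac43<3.3^2$.

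**The sharp upper bound.** For large N, choose m = O(ln N) with $\varepsilon=Ce^{-cm}\le N^{-3}$. By (R3), Corollary 3.4, (6) and (3), and because Q = 1 at the positive integers,

$$D_N^2\le\frac{1+\varepsilon}{1-\varepsilon}\sup_{\gamma\ge N-m}Q(\gamma)\le1+\frac{\kappa}{8(N-m)^2}+O(N^{-3})=1+\frac{\kappa}{8N^2}+O\Big(\frac{\ln N}{N^3}\Big).$$

Taking square roots completes the proof. ∎
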